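# Mini-batch Training of Deep Cox Models: Computational Limits and Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Cox models are trained on the mini-batch partial likelihood. The global minimizer of this loss converges at the same statistical rate for every batch size $s\ge2$, but it has been unknown when an algorithm can reach such accuracy. We show that the answer depends on the batch size. For $s\ge3$, evaluations of the loss simulate every statistical query algorithm that sees the exact, uncensored survival times. This holds for every covariate distribution and every bounded risk function. The overhead is free of the dimension and quasi-polynomial in the inverse tolerance, and a quasi-polynomial overhead is unavoidable at every fixed batch size. For $s=2$, with administrative censoring or none, the overhead can be exponential in the dimension. Continuous random censoring removes this obstruction. For Gaussian multi-index risk functions, including deep ReLU networks of fixed size, we also prove that a stagewise stochastic gradient procedure with $s\ge3$ attains the low-dimensional nonparametric rate in polynomial time.

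## 1 Introduction

A Cox neural network (Cox-NN) replaces the linear predictor of Cox (1972) by a network (Katzman et al., 2018). With large inputs, it is trained by stochastic gradient descent (SGD), and the risk sets are formed inside each mini-batch. The training algorithm therefore never sees a survival time. It sees only the order of the times within a few subjects.

Zeng, Tang, Ren and Ding (2024), building on Zhong et al. (2022) and Tarkhan and Simon (2024), showed that this restriction costs little statistically. The global minimizer of the mini-batch loss attains the minimax rate, up to logarithms, at every batch size $s\ge2$. They also argued that, for large $s$, a change of batch size can be offset by a change of learning rate. They left open the optimization error of Cox-NN, that is, whether an algorithm can deliver this accuracy.

Later work has not closed this gap. Ghosal et al. (2026) bound the risk of a deep Cox estimator in terms of its optimization gap. The algorithmic guarantees of Iashchinskaia and Gladin (2026) and Zilberstein et al. (2026) concern linear predictors. Much more is known when the algorithm observes each response. Gradient methods can then simulate statistical query algorithms (Abbe et al., 2021), and their power on sparse functions depends on the loss (Joshi et al., 2024). Gaussian index models are governed by the generative exponent and its leap version (Damian et al., 2024, 2025), and gradient-based training attains this benchmark for a single index (Chen et al., 2026). These algorithms rely on the value of the response, which a mini-batch Cox loss does not supply.

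This paper determines how much computational power is lost by seeing only within-batch order. There are three contributions.

- **A general simulation theorem.** For $s\ge3$, whatever can be learned by statistical queries to the exact survival times can be learned from values of the mini-batch loss, at quasi-polynomial cost (Theorem 1). No structure is assumed on the covariates or on the bounded risk function.

- **Lower bounds at every batch size.** For $s=2$, there are Cox models that need exponential work, although $s=3$ needs only polynomial work. At every fixed $s$, the overhead in Theorem 1 cannot be made polynomial (Theorem 2). Without censoring, this separates Bradley–Terry comparisons from Plackett–Luce rankings of three items. Cherapanamjeri et al. (2025) showed that triples are needed to *identify* correlated probit models. Here pairs are statistically sufficient, and the gap is computational.

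- **A guarantee for the output of SGD.** For Gaussian multi-index models, a stagewise SGD procedure attains the low-dimensional rate with the optimization error included (Theorem 3). Pairs fail on simple ReLU networks, and at any $s$ one more subject per batch can halve the exponent of the dimension (Theorem 4).

Section 2 describes the model and the algorithms considered. Section 3 gives the general results, Section 4 treats SGD, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 Background and Problem Setup

### 2.1 Cox Model and Mini-batch Loss

A subject has covariate $X$, failure time $T^*$ and censoring time $C^*$. We observe $X$, $T=\min(T^*,C^*)$ and $\Delta=1\{T^*\le C^*\}$. The following assumptions hold throughout.

- **(A1)** $\mathbb P(T^*>t\mid X)=\exp\{-\Lambda_0(t)e^{f_0(X)}\}$, where $|f_0|\le M$ and $\Lambda_0$ is an increasing homeomorphism of $[0,\infty)$.
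- **(A2)** $C^*>0$ is independent of $(X,T^*)$. Either $C^*=\infty$, or follow-up ends at some $\tau<\infty$, with $C^*\le\tau$ and $\mathbb P(C^*=\tau)>0$.

For $s$ independent subjects with predicted risks $f_1,\dots,f_s$, the mini-batch loss and its mean are

$$
\ell(f)=\frac1s\sum_{i=1}^s\Delta_i\Big\{-f_i+\log\sum_{j=1}^s1\{T_j\ge T_i\}e^{f_j}\Big\},\qquad L^{(s)}(f)=\mathbb E\,\ell(f).
$$

As with dropout, a predictor may use auxiliary noise that is drawn independently for each subject. The loss is invariant under increasing changes of time, so we measure all times on the scale on which $\Lambda_0(t)=t$. It is also invariant under shifts of $f$, so we measure error by the standard deviation $\operatorname{sd}(\hat f-f_0)$ under the law of $X$.

### 2.2 Query Algorithms

A *statistical query* of tolerance $\delta$ (Kearns, 1998) submits a function with values in $[-1,1]$ and receives its expectation, up to an arbitrary error of at most $\delta$. This models an average over about $\delta^{-2}$ observations, so $q/\delta^2$ measures the work of $q$ queries. We compare three kinds of access.

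1. A *full-data query* is a function of the uncensored pair $(X,T^*)$, on the known time scale above.
2. A *batch query* is a function of the batch record. The record consists of $X_1,\dots,X_s$, $\Delta_1,\dots,\Delta_s$ and the order of $T_1,\dots,T_s$, including ties.
3. A *loss evaluation* returns $L^{(s)}(f)$ for a chosen bounded predictor, or an outcome-free mean $\mathbb Eh(X)$, up to the tolerance.

After rescaling, a loss evaluation is a batch query. So is each coordinate of a bounded or clipped mini-batch gradient, for any architecture. We prove the general upper bound for loss evaluations and the lower bounds for all batch queries. In lower bounds, an algorithm may be adaptive and randomized. It must succeed with probability $2/3$ for every member of the class and all valid answers.

## 3 Computational Impact of Batch Size

### 3.1 Simulating Full-data Algorithms

The positive results need the following condition.

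- **(B)** Either $s\ge3$, or $s=2$ and the law of $C^*$ dominates a positive multiple of Lebesgue measure on some interval.

For a bounded function $h$ of the covariate and the auxiliary noise, put

$$
\mu_h(t)=\mathbb E[h\,1\{T^*>t\}],\qquad S(t)=\mathbb P(T^*>t).
$$

To see why a third subject matters, suppose there is no censoring. The loss of a pair is $\tfrac12\{\log(e^{f_1}+e^{f_2})-f_{\rm first}\}$. The outcome enters linearly, so early and late effects of a feature can cancel. With three subjects, the loss involves the two survivors of the first failure, and

$$
\mathbb E\big[h_1h_2\,1\{T_3<\min(T_1,T_2)\}\big]=\int\mu_h(t)^2\,(-dS(t)).
$$

This is a Cramér–von Mises functional, in which nothing cancels. Such rank representations are classical (Lehmann, 1951). The next lemma shows that the Cox loss itself contains one, with or without censoring.

**Lemma 1.** *Assume (B), and let $\xi_0\sim N(0,1)$ be further auxiliary noise. There are finitely many numbers $\kappa_l$ and measurable functions $\Psi_l:[-1,1]\times\mathbb R\to[0,1]$, and a measure $\nu$ on $[0,\infty)$, such that for all $|h|\le1$,*

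$$
Q(h):=\int\mu_h^2\,d\nu=\kappa_0(\mathbb Eh)^2+\sum_{l\ge1}\kappa_l\,L^{(s)}\big(\Psi_l(h,\xi_0)\big). \tag{3.1}
$$

*The measure $\nu$ has mass at most $C$ and dominates $c$ times Lebesgue measure on a compact interval $I$. Here $\kappa_l$, $\Psi_l$, $I$ and $c,C>0$ depend only on $s$, $M$ and the censoring law.*

The form $Q$ gives inner products between the curves $\mu_h$, but not the curves. Under proportional hazards, however, all these curves lie very close to one space of low dimension. The missing information can therefore be enumerated, and this gives the main theorem.

**Theorem 1.** *Assume (B), and let the law of $X$ be arbitrary. Suppose a deterministic algorithm makes at most $q\ge1$ full-data queries of tolerance $\delta\le1/3$ and, for all valid answers, returns $\hat f$ with $|\hat f|\le M$ and $\operatorname{sd}(\hat f-f_0)\le\varepsilon$. Put*

$$
K=\exp\{C\log^4(1/\delta)\}.
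$$

*Then a second algorithm, which runs the first as a black box at most $K$ times, returns $\tilde f$ with $\operatorname{sd}(\tilde f-f_0)\le C\varepsilon$. Its only access to the data is through at most $qK$ loss evaluations of tolerance $\min(1/K,\varepsilon^2)$. The reduction and the constant $C$ depend on the model only through $s$, $M$ and the censoring law.*

**Remark 1.** The overhead does not depend on the dimension or on the function class. It is a constant factor when $\delta$ is constant. For $s\ge3$, the reduction needs only bounds on $\Lambda_0(\tau)$ and $\mathbb P(C^*=\tau)$, rather than the censoring law. By Hoeffding's inequality, each evaluation can be replaced by an average of mini-batch losses.

### 3.2 Lower Bounds

**Theorem 2.** *Let $X$ be uniform on $[0,1]^{2d}$, and fix the censoring law. The following statements hold for all large $d$, with constants $c,C>0$ free of $d$ and with classes of Lipschitz risk functions bounded by one.*

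*(a) Suppose $C^*$ takes finitely many values, which includes the case of no censoring. There is a class in which $f_0$ is identified by $d$ full-data queries of tolerance $c/d$. For each fixed $s\ge3$, it is also identified by $Cd$ loss evaluations of tolerance $c/d^2$. For $s=2$, every batch-query algorithm with error at most $c$ has*

$$
q/\delta^2\ge c\,2^d.
$$

*(b) For each fixed $s\ge2$, there is a class in which $f_0$ is identified by $C\log d$ full-data queries of tolerance $d^{-C}$, while every batch-query algorithm with error at most $c$ has*

$$
q/\delta^2\ge d^{\,c\log d}.
$$

**Remark 2.** The class in (a) has fewer than $2^d$ members, at mutual distance bounded away from zero. The global minimizer of the pair loss over this class therefore finds $f_0$ from $O(d)$ pairs, by Lemma 2 and Hoeffding's inequality. The obstacle lies entirely in the search. Part (b) shows that $K$ in Theorem 1 must be at least $\exp\{c\log^2(1/\delta)\}$.

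**Remark 3.** Censoring can make training exponentially easier. If the uncensored data in (a) are censored artificially at continuous random times, then (B) holds for $s=2$, and $O(d)$ evaluations of tolerance $c/d^2$ suffice. The censoring time takes the place of the third subject. This does not contradict the lower bound, because artificial censoring uses the times before they are reduced to ranks.

## 4 SGD for Cox-NN

### 4.1 A Guarantee That Includes the Optimization Error

The reduction in Theorem 1 is an enumeration. For a standard class of models, the identity (3.1) also shows that gradient steps on a random network find the relevant features. Let $H_j$ be the orthonormal Hermite polynomials, and let $\Pi_E$ be the projection onto a subspace $E$.

- **(N1)** $X\sim N(0,I_d)$ and $f_0(x)=g(V^\top x)$, where $V\in\mathbb R^{d\times r}$ has orthonormal columns. Write $Z=V^\top X$. For every subspace $E\subsetneq\mathbb R^r$, there are a unit vector $e\perp E$ and $1\le j\le k$ such that $\mathbb E[H_j(e^\top Z)\mid g(Z),\Pi_EZ]$ is not almost surely zero.
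- **(N2)** $g$ has finite Hölder norm of order $\alpha\ge1$ on $\mathbb R^r$. For $\alpha=1$, this means bounded and Lipschitz.

Condition (N1) says that $g$ has generative leap exponent at most $k$. Damian et al. (2025) define that exponent along one flag of subspaces, and the first step of their flag that leaves $E$ gives the form above. They show in their Section 5 that a continuous piecewise linear $g$ with no redundant direction has exponent at most $2$. Thus bounded ReLU networks of any fixed depth and width are covered, with $k=2$ and $\alpha=1$.

The procedure uses each of $n$ subjects at most once. Fix a width $p$ and a constant $\rho_0\in(0,1)$, and put

$$
P=\binom{r+2k-1}{r},\qquad N=\Big\lfloor\frac n{2srP}\Big\rfloor,\qquad\rho=\frac{\rho_0}{\sqrt d},\qquad\gamma=\frac{\rho^{2k}}N.
$$

Starting from an empty matrix $U_0$, perform the following steps for $j=0,\dots,r-1$.

1. Draw a network $\psi(u)=\sum_{l=1}^pa_l\tanh(v_l^\top u+b_l)$ on $\mathbb R^{j+2}$ with independent standard normal weights, and freeze it. For a trainable vector $w\in\mathbb R^d$, set $W=[U_j/4,\;w]$ and
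$$
f_w=\psi\big(W^\top X+(I-W^\top W)^{1/2}\xi,\ \xi_0\big), \tag{4.1}
$$
where $(\xi,\xi_0)$ is standard normal auxiliary noise.
2. Make $P$ independent runs. Each starts from $w_0\sim N(0,\rho^2I_d)$ and takes $N$ steps $w_{t+1}=w_t-\gamma\nabla_w\ell(f_{w_t})$ on fresh batches of size $s$. Store the displacement $(w_0-w_N)/(\gamma N)$. Declare failure if some $|w_t|$ exceeds $1/2$.
3. Let $U_{j+1}$ consist of the leading $j+1$ left singular vectors of the matrix of all displacements stored so far.

Finally, train an output layer on $U_r^\top X$ with the remaining subjects. Its fixed units are the tensor-product B-splines of degree $\lceil\alpha\rceil$ and mesh $n^{-1/(2\alpha+r)}$ whose supports meet $[-2\sqrt{\log n},2\sqrt{\log n}]^r$. Let $\mathcal K$ be the set of their combinations with coefficients in $[-M_1,M_1]$, centered under $N(0,I_r)$. Run projected SGD for $\ell$ on $\mathcal K$, in orthonormal coordinates for $L^2(N(0,I_r))$, with learning rate $C_1/t$. Call the last iterate $\hat f$.

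**Theorem 3.** *Assume (B), (N1) and (N2), and let $\epsilon>0$. There are constants $p,\rho_0,M_1,C_1,C$, free of $d$, $n$ and $V$, such that for $n\ge Cd^{2k}$, with probability at least $1-\epsilon$,*

$$
\|U_rU_r^\top-VV^\top\|\le C\sqrt{d^{2k}/n}
$$

*and*

$$
\operatorname{sd}(\hat f-f_0)\le C\Big\{n^{-\alpha/(2\alpha+r)}(\log n)^{r/4}+\sqrt{d^{2k}/n}\Big\}.
$$

*The first bound does not need (N2).*

**Remark 4.** Up to logarithms, the first term is the rate that Zeng et al. (2024) obtain for the global minimizer at intrinsic dimension $r$. Here it is attained in time polynomial in $n$ and $d$. For ReLU risk functions, $O(d^4)$ subjects give any fixed accuracy. The depth and width of the true network affect the constant but not the exponent.

**Remark 5.** Recovering a subspace in stages follows Chen et al. (2021) and Damian et al. (2025). Reading features from gradients near initialization follows Damian et al. (2022). The new point is that the fixed Cox loss supplies the required signal from within-batch order alone. The noise in (4.1) makes the mean gradient lie exactly in the range of $V$.

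### 4.2 Impact of Batch Size on Feature Learning

Both the restriction on $s$ and the doubling of $k$ in Theorem 3 reflect real obstructions.

**Theorem 4.** *Let $X\sim N(0,I_d)$, and suppose there is no censoring.*

*(a) For $2\le r<d$, let $g_r(z)=\operatorname{sgn}(z_1\cdots z_r)\min(1,|z_1|,\dots,|z_r|)$. This is a ReLU network with $O(r)$ units, and it satisfies (N1) and (N2) with $k=2$ and $\alpha=1$. For $s=2$, every batch-query algorithm that learns $g_r(V^\top x)$ to error $\operatorname{sd}(g_r)/2$ has $q/\delta^2\ge\frac16\binom dr$.*

*(b) For all $s,k\ge2$, there is a bounded $g$ on $\mathbb R$, of exponent exactly $k$, with the following property. Let $f_0(x)=g(v^\top x)$ with $|v|=1$, and consider finding a unit vector $\hat v$ with $|\hat v^\top v|\ge0.9$. With batch size $s+1$, this can be done in polynomial time from $O(d^{k/2})$ batch records. With batch size $s$, for each $a\in(0,1)$ and all large $d$, it needs $\exp(d^{c})$ batch queries whenever $\delta^{-2}\le d^{k-a}$. Here $c>0$ is free of $d$.*

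**Remark 6.** The linear scaling rule of Zeng et al. (2024) is derived from the curvature of the loss at the truth. Theorems 2 and 4 concern the earlier phase of training, in which the features are still unknown. In that phase, the batch size changes what an averaged gradient can reveal, and the learning rate cannot compensate.

## 5 Discussion

All batch sizes $s\ge2$ give the same statistical rate, but they do not give the same computational power. Pairs can be exponentially weaker than the full data. Three subjects come within a quasi-polynomial factor, and no fixed batch size comes within a polynomial one. When memory forces very small batches, these results favor triples, or pairs with artificial random censoring. Accumulating gradients over many pairs is no substitute, because it leaves the mean gradient unchanged.

The results have limits. Censoring is assumed independent of the covariates, which is stronger than the conditional independence assumed by Zeng et al. (2024). The lower bounds concern query algorithms. They do not cover methods that exploit individual samples or link the same subject across batches. The best power of $\log(1/\delta)$ in Theorem 1 is not determined. Theorem 3 concerns a stagewise procedure with Gaussian covariates, its constants depend on $g$, and we do not claim that $d^{2k}$ is optimal. Simultaneous training of all layers remains open.

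# Supplementary Material

## S1 Notation

The letters $c,C$ denote positive constants that may change between occurrences. They have the dependence allowed in the statement being proved. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a matrix and $\sigma_j$ for its $j$th singular value. Direct differentiation gives

$$
\sum_{i=1}^s|\partial\ell/\partial f_i|\le2. \tag{S1}
$$

We also use Bernstein's theorem. If a function is holomorphic and bounded on a fixed ellipse whose foci are the ends of an interval, then its Chebyshev sum of degree $R$ has uniform error at most $Ce^{-cR}$ on that interval. The monomial coefficients of this sum are at most $C^R$.

Lemma 1 is proved in Section S3, where Lemmas 2–4 are also stated and proved.

## S2 Proof of Theorems

### S2.1 Proof of Theorem 1

Write $\lambda(x)=e^{f_0(x)}\in[e^{-M},e^M]$, so that $\mu_h(t)=\mathbb E[he^{-t\lambda(X)}]$. Let $R=\lceil C\log(1/\delta)\rceil$ with $C$ large. Divide $I$ into equal parts by points $t_j=t_0+jb$, $0\le j\le R$, where $b=|I|/R$.

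**Step 1: reducing a query to values of $\mu_h$.** For a query $\phi$, the function

$$
\Phi(x,\lambda)=e^{t_0\lambda}\int_0^\infty\phi(x,t)\,\lambda e^{-\lambda t}\,dt
$$

is holomorphic on $\operatorname{Re}\lambda>0$. It is bounded on compact subsets, uniformly in $x$ and $\phi$.

Substitute $y=(1-e^{-b\lambda})/b$, and fix an ellipse in the right half-plane with foci $e^{-M}/2$ and $e^M$. For large $R$, the values of $y$ corresponding to $\lambda\in[e^{-M},e^M]$ lie between the foci. The inverse map $\lambda=-b^{-1}\log(1-by)$ sends the ellipse into a fixed compact subset of the right half-plane.

Apply Bernstein's theorem in $y$, and expand each power of $y$ in powers of $e^{-b\lambda}$. This gives functions $\phi_j$, determined by $\phi$ and not by $f_0$, such that

$$
\Big|\mathbb E\phi(X,T^*)-\sum_{j=0}^R\mu_{\phi_j}(t_j)\Big|\le\delta/2,\qquad|\phi_j|\le(CR)^R.
$$

It is therefore enough to supply the values $\mu_h(t_j)$, for $q(R+1)$ adaptively chosen functions $|h|\le1$, to accuracy

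$$
\eta=\frac{\delta}{2(R+1)(CR)^R}.
$$

Note that $\log(1/\eta)\le CR\log R$. By enlarging $R$, we may assume that $\eta$ is below any given constant. Put $\theta=\eta^4$.

**Step 2: two properties of $Q$.** First, for every bounded $h$,

$$
\sup_I|\mu_h|\le C\{\|h\|_\infty Q(h)\}^{1/3}. \tag{S2}
$$

Indeed, $\mu_h$ is bounded by $\|h\|_\infty$ and has Lipschitz constant at most $e^M\|h\|_\infty$. If $|\mu_h|$ equals $a$ somewhere in $I$, it is at least $a/2$ on a subinterval of length $ca/\|h\|_\infty$. Hence $Q(h)\ge ca^3/\|h\|_\infty$.

Second, one subspace of $L^2(\nu)$ of dimension $D\le C\log(1/\theta)$ lies within distance $\theta^2$ of every $\mu_h$ with $|h|\le1$. To see this, note that $|e^{-t\lambda}|\le1$ for $\operatorname{Re}\lambda>0$ and all $t\ge0$. Bernstein's theorem in $\lambda$ gives $e^{-t\lambda}=\sum_{i<D}c_i(t)\lambda^i+O(e^{-cD})$ on $[e^{-M},e^M]$, uniformly in $t$. Take the span of the functions $c_i$.

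**Step 3: a short list of features.** The algorithm keeps a list $h_1,\dots,h_l$, initially empty. When a new $h$ arrives, it estimates the inner products of $\mu_h$ with itself and with each $\mu_{h_i}$. By (3.1) and polarization, this takes $O(l+1)$ loss evaluations. A tolerance of $c\theta^4/(l_0+1)$, with $l_0$ the bound on $l$ proved below, gives an estimate $\hat Q$ that is within $\theta^2$ of $Q$ on all functions

$$
h_\omega=h-\sum_{i=1}^l\omega_ih_i,\qquad|\omega|\le1/\theta.
$$

If some such $\omega$ has $\hat Q(h_\omega)\le2\theta^2$, the algorithm records that $\omega$. Otherwise it appends $h$ to the list.

We bound the length of the list by the determinant argument familiar from linear bandits (Abbasi-Yadkori et al., 2011). Let $\Gamma_l$ be the true Gram matrix of $\mu_{h_1},\dots,\mu_{h_l}$. When $h$ is appended, $Q(h_\omega)+\theta^4|\omega|^2\ge\theta^2$ for every $\omega\in\mathbb R^l$. The Schur complement formula gives

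$$
\frac{\det(I+\theta^{-4}\Gamma_{l+1})}{\det(I+\theta^{-4}\Gamma_l)}=1+\theta^{-4}\min_\omega\{Q(h_\omega)+\theta^4|\omega|^2\}\ge\theta^{-2}.
$$

The largest $D$ eigenvalues of $\Gamma_l$ are at most $Cl$. By Step 2, the others sum to at most $l\theta^4$. Therefore

$$
2l\log(1/\theta)\le D\log(1+Cl\theta^{-4})+l.
$$

For small $\theta$, this fails at $l=10D$. So the list always has fewer than $l_0=10D$ members.

**Step 4: enumeration.** Whenever a function is appended, the algorithm branches over all guesses of its $R+1$ values $\mu_h(t_j)$. The guesses lie on a grid in $[-1,1]$ of mesh $\eta\theta/(2l_0)$. For a function that is not appended, it answers with $\sum_i\omega_i\hat\mu_{h_i}(t_j)$, using the guessed values. Each branch is stopped if it asks for more than $q$ queries.

Consider the branch on which every guess is a nearest grid point. The guesses contribute an error of at most $\eta/2$. For a function that is not appended, $Q(h_\omega)\le3\theta^2$ and $\|h_\omega\|_\infty\le1+\sqrt{l_0}/\theta$. By (S2), the remaining error is at most $C(\sqrt{l_0}\,\theta)^{1/3}\le\eta/2$. All answers on this branch are thus valid, and its output has error at most $\varepsilon$.

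The number of branches is at most

$$
\exp\{Cl_0(R+1)\log(1/\theta)\}\le\exp(CR^3\log^2R).
$$

Clip each output to $[-M,M]$, evaluate its loss to tolerance $\varepsilon^2$, and return the output with the smallest value. By Lemma 2, its excess loss is at most $C\varepsilon^2$, and hence its error is at most $C\varepsilon$. The numbers of runs and evaluations, and the tolerances, satisfy the stated bounds. ∎

### S2.2 Proof of Theorem 2

**A common construction.** Write $X=(X',X'')$, with both parts in $[0,1]^d$. Let $v$ be a polynomial on $[1/4,1/2]$ with integral zero and $|v|\le1/2$. For $a\in[-1,1]$, let $F_a$ be the distribution function with density $4(1+av)$ on that interval. Given a nonempty $J\subset\{1,\dots,d\}$ and an affine function $a(x'')\in[-1,1]$ of mean zero, define

$$
f_J(x)=\log(-\log y),\qquad y=F^{-1}_{a(x'')}\Big(2\operatorname{dist}\Big(\sum_{j\in J}x'_j,\ \mathbb Z\Big)\Big).
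$$

This function is Lipschitz and bounded by one. The argument of $F^{-1}$ is uniform on $[0,1]$ and independent of $X''$. Hence

$$
\mathbb P(T^*>t\mid X'')=S(t)+a(X'')\chi_v(t),\qquad\chi_v(t)=4\int_{1/4}^{1/2}v(y)y^t\,dy, \tag{S3}
$$

and $S$ does not depend on $v$ or $J$.

Call the part of the batch record other than the covariates its *outcome*. There are finitely many possible outcomes. Given the $X''_i$, each has a probability $p_v(o\mid a_1,\dots,a_s)$ that is affine in each $a_i=a(X_i'')$. This probability is at least $2^{-s}$ times its value at $v=0$.

Below, the reference law keeps the distribution of the covariates and draws the outcome from one fixed conditional law of this form. Let $1+D_J$ be the density of the record under $f_J$ with respect to the reference law. Then $|D_J|\le C$.

As a function of $(X_1',\dots,X_s')$, $D_J$ depends only on the $s$ sums over $J$, modulo one. Its Fourier frequencies therefore have the form $(n_11_J,\dots,n_s1_J)$ with integers $n_i$. Different sets $J$ share only the zero frequency. Writing $\bar D_J$ for the average of $D_J$ over the $X_i'$, we obtain

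$$
\langle D_J,D_{J'}\rangle=\langle\bar D_J,\bar D_{J'}\rangle\qquad(J\ne J'). \tag{S4}
$$

This remains true when $v$ and $a$ vary with $J$.

For the same reason, the functions $f_J-\mathbb E[f_J\mid X'']$ are orthogonal. Their variances are bounded below, since every $F_a$ has density at least $2$. Thus $\operatorname{sd}(f_J-f_{J'})\ge c$, and a small enough constant error identifies $J$.

**Part (a).** Let $J$ range over all nonempty subsets, with one common $v$ and

$$
a(x'')=d^{-1}\sum_{j\in J}(2x_j''-1).
$$

Impose two further requirements on $v$. First, $\chi_v$ vanishes at every finite censoring value. Second, the coefficients of $a_1$ and of $a_2$ in $p_v(o\mid a_1,a_2)$ vanish for every outcome of a pair. These are finitely many homogeneous linear conditions, so a nonzero polynomial with integral zero satisfies them. Rescale it so that $|v|\le1/2$.

The coefficient of $a_1a_2$ then vanishes as well. Indeed, the censoring values cut $(0,\infty)$ into intervals, and each has mass zero under the atomless signed measure $d\chi_v$. Given the censoring times, the outcome is constant on each product of two different intervals. It is also constant on each of the two triangles that form the square of one interval. All these sets have mass zero under $d\chi_v\otimes d\chi_v$, the triangles by symmetry.

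Taking $v=0$ as the reference, we have $\bar D_J=0$. By (S4) and Lemma 3, $q/\delta^2\ge c2^d$.

For the upper bounds, put $h_j=2x_j''-1$. By (S3),

$$
\mu_{h_j}=1\{j\in J\}\,\chi_v/(3d).
$$

The function $\chi_v$ is analytic. It is not identically zero, because its values at the nonnegative integers are the moments of $4v$. One full-data query for each $j$ therefore finds $J$. Under (B), $Q(h_j)$ is zero for $j\notin J$ and at least $c/d^2$ for $j\in J$. So Lemma 1 finds $J$ with $Cd$ loss evaluations of tolerance $c/d^2$. This also proves Remark 3.

**Part (b).** Take $a(x'')=2x_1''-1$ and $R=\lfloor\log d\rfloor$. The polynomials of degree at most $R$ with integral zero form a space of dimension $R$. By a volume comparison, its supremum-norm ball of radius $1/2$ contains at least $(d/2)^R$ points at mutual distance at least $1/d$.

The functions $p_v(o\mid\cdot)$ are described by a fixed number $b$ of coefficients, each in $[-1,1]$. Divide $[-1,1]^b$ into cells of side at most $\zeta=d^{-R/(4b)}$. At most $3^bd^{R/4}$ cells are needed. For large $d$, some cell contains the coefficient vectors of $\lfloor d^{R/2}\rfloor$ of our polynomials. Give each of these polynomials its own nonempty set $J$, and use one of them for the reference law.

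Now $|\bar D_J|\le C\zeta$. If $\delta\ge C\zeta$ with $C$ large, then (S4) and Lemma 3 give $q/\delta^2\ge cd^{R/2}$. Otherwise $q/\delta^2\ge c\zeta^{-2}$. Both bounds are at least $d^{c\log d}$.

It remains to identify $v$ from full-data queries. Let $u$ be the difference of two of the polynomials. Its monomial coefficients are at most $C^R\|u\|_\infty$. Markov's inequality for polynomials gives $\int u^2\ge cR^{-2}\|u\|_\infty^2$. Expanding one factor of $u^2$ in monomials shows that

$$
\max_{0\le j\le R}|\chi_u(j)|\ge C^{-R}\|u\|_\infty\ge d^{-C}.
$$

Since $\mu_a(j)=\chi_v(j)/3$, a total of $R+1$ queries of tolerance $d^{-C}$ identifies $v$, and therefore $J$. ∎

### S2.3 Proof of Theorem 3

**Step 1: the mean gradient.** In round $j$, put $A=V^\top U_j$, $m=V^\top w$ and $B=[A/4,\;m]$. Let $z$ be the first argument of $\psi$ in (4.1). Given $Z$, the vector $z$ is independent of the failure and censoring times, and

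$$
z\mid Z\sim N(B^\top Z,\ I-B^\top B). \tag{S5}
$$

Thus $L^{(s)}(f_w)=\mathcal L_\psi(A,m)$ for a function $\mathcal L_\psi$ that does not depend on $d$ or $V$. In particular,

$$
\nabla_wL^{(s)}(f_w)=V\,\nabla_m\mathcal L_\psi(A,V^\top w). \tag{S6}
$$

For $\|A\|\le1$ and $|m|\le1/2$, the covariance in (S5) is uniformly nonsingular. Differentiating the Gaussian density shows that $\mathcal L_\psi$ is smooth there for every bounded measurable $\psi$. Its derivatives of each order are bounded in terms of $\|\psi\|_\infty$.

**Step 2: one round.** Condition on the earlier rounds, and suppose that all singular values of $A$ are at least $1/2$. Write

$$
c_\beta=\partial_m^\beta\nabla_m\mathcal L_\psi(A,0)/\beta!\in\mathbb R^r.
$$

The initial point of run $i$ satisfies $V^\top w_0=\rho G_i$, where the $G_i$ are independent $N(0,I_r)$ vectors. There are constants $c,C$, not depending on $\rho_0$, such that the following statements hold together with probability at least $1-\epsilon/(4r)$.

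- The weights of $\psi$ are bounded by $C$. There are a multi-index $\beta$ with $|\beta|<2k$ and a unit vector $e\perp\operatorname{range}A$ such that $|e^\top c_\beta|\ge c$. This follows from Lemma 4.
- Each $|G_i|$ is at most $C$, and the $P\times P$ matrix $(G_i^{\beta'})_{i,\,|\beta'|<2k}$ has an inverse of norm at most $C$. Its determinant is a nonzero polynomial in the $G_i$, so it is invertible almost surely.
- In each run, stopped if $|w_t|>1/2$, all partial sums of the centered stochastic gradients have norm at most $C\sqrt{Nd}$. Indeed, when the weights of $\psi$ are bounded, (S1) bounds the conditional second moment of a gradient by $Cd$. Doob's inequality then applies.

For small $\rho_0$, all initial points also have norm at most $1/4$, except with probability $\epsilon/(4r)$. Since $N\ge d$, (S6) gives

$$
|w_t-w_0|\le C\gamma N=C\rho^{2k}\le1/4
$$

when $\rho_0$ is small. So no run is stopped. By (S6) and Taylor's theorem, the displacements $y_i$ satisfy

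$$
y_i=V\sum_{|\beta'|<2k}c_{\beta'}\rho^{|\beta'|}G_i^{\beta'}+O\big(\rho^{2k}+\sqrt{d/N}\big),\qquad|(I-VV^\top)y_i|\le C\sqrt{d/N}. \tag{S7}
$$

Choose $\omega\in\mathbb R^P$ with $\sum_i\omega_iG_i^{\beta'}=\rho^{2k-1-|\beta|}1\{\beta'=\beta\}$ for all $|\beta'|<2k$. Then $|\omega|\le C$, and

$$
\sum_i\omega_iy_i=\rho^{2k-1}u,\qquad u=Vc_\beta+O\big(\rho_0+\rho_0^{1-2k}\sqrt{d^{2k}/N}\big).
$$

Fix $\rho_0$ small, and then take $N/d^{2k}$ large. We obtain $|u|\le C$ and $|(Ve)^\top u|\ge c/2$. Since $Ve$ is orthogonal to the columns of $U_j$, it follows that

$$
\sigma_{j+1}([U_j,u])\ge c. \tag{S8}
$$

**Step 3: induction over rounds.** Let $Y_j$ be the matrix of all displacements stored before round $j$. We claim that $\sigma_j(Y_j)\ge c\rho^{2k-1}$ for $1\le j\le r$.

Suppose the claim holds for $j$. Then $\rho^{2k-1}U_j=Y_j\Omega$ for a matrix $\Omega$ with $\|\Omega\|\le C$. By (S7),

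$$
\|(I-VV^\top)U_j\|\le C\sqrt{d^{2k}/N}\le1/2. \tag{S9}
$$

Hence Step 2 applies if $j<r$. For $j=0$, it applies without any hypothesis. It gives $\rho^{2k-1}[U_j,u]=Y_{j+1}\Omega'$ with $\|\Omega'\|\le C$, and (S8) proves the claim for $j+1$.

With probability at least $1-\epsilon/2$, (S9) thus holds for $j=r$. The ranges of $U_r$ and $V$ have the same dimension, so this is the first assertion.

**Step 4: the output layer.** Condition on $U_r$. There is an orthogonal matrix $O$ with $\|U_rO-V\|\le C\sqrt{d^{2k}/n}$. Since $g$ is Lipschitz, $g(O^\top U_r^\top X)$ is within $C\sqrt{d^{2k}/n}$ of $f_0(X)$ in $L^2$.

Spline quasi-interpolation of mesh $b$ approximates a bounded $\alpha$-Hölder function uniformly to order $b^\alpha$, with coefficients bounded by a multiple of its supremum norm (Schumaker, 2007). A standard normal vector leaves the cube defining $\mathcal K$ with probability at most $2rn^{-2}$. For large $M_1$, therefore,

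$$
\min_{f\in\mathcal K}\operatorname{sd}(f-f_0)\le C\big\{n^{-\alpha/(2\alpha+r)}+\sqrt{d^{2k}/n}\big\}.
$$

By Lemma 2, the minimizer $f^*$ of $L^{(s)}$ over $\mathcal K$ obeys the same bound with a larger constant. The same lemma shows that the loss is $c$-strongly convex on $\mathcal K$ in orthonormal coordinates. The number of coordinates is

$$
D\le Cn^{r/(2\alpha+r)}(\log n)^{r/2}.
$$

By (S1) and orthonormality, the stochastic gradients have second moment at most $4sD$.

For a $c$-strongly convex objective whose unbiased stochastic gradients have second moment at most $G^2$, projected SGD with learning rate $1/(ct)$ has mean squared distance at most $4G^2/(c^2t)$ from the minimizer (Rakhlin et al., 2012, Lemma 1). Hence $\mathbb E\operatorname{sd}^2(\hat f-f^*)\le CD/n$. Markov's inequality completes the proof. ∎

### S2.4 Proof of Theorem 4

**Part (a).** We have $\tfrac12(|a+b|-|a-b|)=\operatorname{sgn}(ab)\min(|a|,|b|)$. Applying this operation successively to $1,z_1,\dots,z_r$ expresses $g_r$ as a bounded ReLU network with $O(r)$ units.

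To check (N1), fix $E\subsetneq\mathbb R^r$. Let $J_0$ be the nonempty set of indices $j$ whose coordinate vector $e_j$ is not in $E$. Put $u=2\sum_{j\notin J_0}e_j\in E$, and let $Y$ be standard normal on $E^\perp$. The event $|g_r(u+Y)|>1/2$ is the event $\min_{j\in J_0}|Y_j|>1/2$.

On almost every ray, this event says that $|Y|$ exceeds a finite positive threshold. Its indicator therefore has positive covariance with $|Y|^2$. The covariance is continuous at $u$, so it stays positive on a neighborhood of $u$ in $E$. The centered version of $|Y|^2$ is a combination of second Hermite polynomials, so (N1) holds with $k=2$.

For the lower bound, we use sign symmetry, as Goel et al. (2020) did for correlational queries. Take $f_J(x)=g_r(x_J)$ for the sets $J$ of size $r$. Let $o=\operatorname{sgn}(T_2-T_1)$, and let $o$ be an independent fair sign under the reference law. Then

$$
D_J=o\,\tanh\big\{(f_J(X_1)-f_J(X_2))/2\big\}.
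$$

Changing the sign of coordinate $j$ in both subjects changes the sign of $D_J$ if $j\in J$, and leaves it unchanged otherwise. The $D_J$ are thus orthogonal, and $|D_J|\le1$. The $f_J$ are also centered and orthogonal, so an error of $\operatorname{sd}(g_r)/2$ identifies $J$. Lemma 3 gives the bound.

**Part (b).** Choose distinct $c_0,\dots,c_s\in[0,1]$. Let $p_l$ be the exponential density of rate $e^{c_l}$, and let $F$ be the distribution function of their equal mixture. Choose $\omega\ne0$ such that $\pi=\sum_l\omega_lp_l$ satisfies

$$
\int F^i\pi\,dt=0\qquad(0\le i<s). \tag{S10}
$$

The exponential sum $\pi$ has at most $s$ zeros. Some polynomial in $F$ of degree at most $s$ therefore has the same sign as $\pi$ almost everywhere. Together with (S10), this gives $\int F^s\pi\,dt\ne0$.

By linear independence of the Hermite polynomials, there is a bounded $b$ with $\mathbb E[b(Z)H_j(Z)]=1\{j=k\}$ for $0\le j<2k$. For small $\eta>0$, the functions $(s+1)^{-1}+\eta\omega_lb$ are nonnegative and sum to one. Under an atomless measure, such functions can be replaced by the indicators of a partition without changing their integrals against finitely many integrable functions (Dvoretzky et al., 1951). Apply this to $H_0,\dots,H_{2k-1}$, and let $g=c_l$ on the $l$th part.

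The failure time then has distribution function $F$, and

$$
\mathbb E[H_j(Z)1\{T^*\in dt\}]=1\{j=k\}\,\eta\,\pi(t)\,dt\qquad(1\le j<2k). \tag{S11}
$$

The construction also shows that $g$ has exponent exactly $k$.

With $s+1$ subjects, let $Y$ indicate that subject 1 fails last. Since $\mathbb E[Y\mid X_1,T_1]=F(T_1)^s$, (S11) shows that $(X_1,Y)$ is a Gaussian single-index model of generative exponent $k$. For such a model with $k\ge2$, Damian et al. (2024) give a polynomial-time estimator that reaches any fixed accuracy from $O(d^{k/2})$ observations.

With $s$ subjects, expand the conditional probability of a given order in the products $\prod_iH_{\beta_i}(v^\top X_i)$. Each coefficient is the mass of the corresponding region of failure times under the product of the measures $\mathbb E[H_{\beta_i}(Z)1\{T^*\in dt\}]$.

Suppose $0<|\beta|<2k$. By (S11), the coefficient is zero unless one $\beta_i$ equals $k$ and the others are zero. In that case it is the integral of $\pi$ against a polynomial in $F$ of degree $s-1$, which is zero by (S10). Taking a uniformly random order as the reference, we conclude that

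$$
\langle D_v,D_v\rangle\le s!,\qquad|\langle D_v,D_{v'}\rangle|\le s!\,|v^\top v'|^{2k}.
$$

Put $\zeta=d^{-1/2+a/(4k)}$. Independent uniform unit vectors satisfy $\mathbb P(|v^\top v'|>\zeta)\le2e^{-d\zeta^2/2}$. By a union bound, there are $\lfloor e^{d\zeta^2/4}\rfloor$ unit vectors whose mutual inner products are at most $\zeta$ in absolute value. For large $d$, we have $s!\,\zeta^{2k}\le\delta^2/2$, and an output $\hat v$ is correct for at most one of these vectors. Lemma 3 gives $q\ge\exp(d^c)$. ∎

## S3 Technical Lemmas and Proof

### S3.1 Proof of Lemma 1

Every quadratic form satisfies $Q(h)=2Q(h_+)+2Q(h_-)-Q(|h|)$. It is therefore enough to treat $0\le h\le1$.

Let $\mathcal E_j$ be the event that $\{1,\dots,j\}$ is the risk set at an observed failure, and put $B_j=\mathbb E[h_1h_21_{\mathcal E_j}]$ for $j\ge2$. Failure times have no ties, so exchangeability gives

$$
sL^{(s)}(f)=-s\,\mathbb E[\Delta_1f_1]+\sum_{j=1}^s\binom sj\,\mathbb E\Big[1_{\mathcal E_j}\log\sum_{i\le j}e^{f_i}\Big].
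$$

**Extracting $B_j$ from the loss.** Let $\Phi$ be the standard normal distribution function. For $b,\vartheta\in(0,1)$, take

$$
f=\log(1+b)\,\iota,\qquad\iota=1\{\Phi(\xi_0)\le\vartheta h\}.
$$

Expand $\log(j+b\sum_{i\le j}\iota_i)$ as a multilinear polynomial in the $\iota_i$. Averaging over $\xi_0$ replaces each $\iota_i$ by $\vartheta h_i$. Thus $sL^{(s)}(f)$ is a polynomial in $\vartheta$ of degree at most $s$. Its coefficient of $\vartheta^2$ is

$$
\sum_{j=2}^s\binom sj\binom j2B_j\log\frac{j(j+2b)}{(j+b)^2}.
$$

The $s-1$ logarithms are linearly independent functions of $b$. Indeed, the derivative of the $j$th is a rational function with a pole at $-j$, and no smaller index has a pole there. Interpolation at $s+1$ values of $\vartheta$ and $s-1$ suitable values of $b$ therefore expresses each $B_j$ as a fixed linear combination of loss values.

**Forming a positive combination.** Put $C_{(j)}=\min_{i\le j}C_i^*$ and $R_j=\max_{i>j}T_i$, with $R_s=0$. Then

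$$
\mathcal E_j=\Big\{R_j<\min_{i\le j}T_i^*\le C_{(j)}\Big\}.
$$

Moreover,

$$
\mathbb E\Big[h_1h_21\Big\{\min_{i\le j}T_i^*>t\Big\}\Big]=\mu_h(t)^2S(t)^{j-2}=:u_j(t),
$$

with $u_j(\infty)=0$. Conditioning on $(R_j,C_{(j)})$ and using (A2) gives

$$
(\mathbb Eh)^2-B_s=\mathbb E\,u_s(C_{(s)}), \tag{S12}
$$

$$
B_{s-1}=\mathbb E\big[\{u_{s-1}(T_s)-u_{s-1}(C_{(s-1)})\}\,1\{T_s<C_{(s-1)}\}\big]\qquad(s\ge3). \tag{S13}
$$

If $s=2$, take $Q$ to be (S12). Then $\nu$ is the law of $C_{(2)}$, which dominates $\mathbb P(C^*=\tau)$ times the law of $C^*$. Condition (B) gives the interval $I$.

Let $s\ge3$. The first term of (S13) is the integral of $\mu_h^2$ against a measure that dominates $cS^{s-3}(-dS)$ on $(0,\tau)$, where $\tau=\infty$ if there is no censoring. By (A1), this measure dominates a constant multiple of Lebesgue measure on any fixed compact subinterval. Without censoring, the second term of (S13) is zero, and we take $Q=B_{s-1}$.

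With censoring, that second term subtracts the integral of $\mu_h^2$ against a measure bounded by $S(t)^{s-3}\,\mathbb P(C_{(s-1)}\in dt)$. On the event $C_s^*=\tau$, we have $C_{(s)}=C_{(s-1)}$. The measure in (S12) is therefore at least $S(\tau)\mathbb P(C^*=\tau)$ times this bound. Since $S(\tau)\ge\exp(-\tau e^M)$, the choice

$$
Q(h)=B_{s-1}+\kappa_0\{(\mathbb Eh)^2-B_s\},\qquad\kappa_0\ge\exp(\tau e^M)/\mathbb P(C^*=\tau),
$$

has all the stated properties. ∎

### S3.2 Lemma 2

This is Lemma 1 of Zeng et al. (2024) in the form needed here. We include the argument because our covariates need not be bounded.

**Lemma 2.** *If $|f|\le M'$ and $h$ is bounded, then*

$$
c\operatorname{Var}h\le\partial_t^2L^{(s)}(f+th)\big|_{t=0}\le C\operatorname{Var}h,
$$

$$
c\operatorname{Var}(f-f_0)\le L^{(s)}(f)-L^{(s)}(f_0)\le C\operatorname{Var}(f-f_0).
$$

*The constants depend only on $s$, $M$, $M'$ and the censoring law.*

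*Proof.* Let $w_{ia}$ be the weights proportional to $1\{T_a\ge T_i\}e^{f_a}$ that sum to one over $a$. The second derivative equals

$$
s^{-1}\,\mathbb E\sum_i\Delta_i\sum_{a<b}w_{ia}w_{ib}(h_a-h_b)^2.
$$

The upper bound follows from $\mathbb E(h_a-h_b)^2=2\operatorname{Var}h$. For the lower bound, keep the term with $i=a=1$ and $b=2$. Given the covariates, the event $\{\Delta_1=1,\ T_1\le T_2\}$ has probability at least $c$. On that event, both weights are at least $e^{-2M'}/s$.

At $f_0$, the weights are the conditional probabilities that each member of the risk set is the one who fails. The first derivative therefore has mean zero. Taylor's theorem gives the second display. ∎

### S3.3 Lemma 3

This is the standard correlation bound of Blum et al. (1994), Szörényi (2009) and Feldman et al. (2017).

**Lemma 3.** *Suppose $N\ge3$ laws have densities $1+D_i$ with respect to a reference law, with $\langle D_i,D_i\rangle\le B$ and $|\langle D_i,D_j\rangle|\le\delta^2/2$ for $i\ne j$. Identifying $i$ with probability $2/3$ requires $q\ge N\delta^2/(6B)$ queries of tolerance $\delta$.*

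*Proof.* Suppose a query $\phi$ has $|\langle\phi,D_i\rangle|>\delta$ for $l$ indices. Sum these $D_i$ with matching signs and apply the Cauchy–Schwarz inequality. This gives $l^2\delta^2\le lB+l^2\delta^2/2$, so $l\le2B/\delta^2$.

Let the oracle return the reference mean whenever that is a valid answer, and the true mean otherwise. Fix the random seed. The run on reference means is then the actual run for all but $2Bq/\delta^2$ indices, and its output is correct for at most one index. Averaging over the seed gives $2N/3\le1+2Bq/\delta^2$. ∎

### S3.4 Lemma 4

For $0\le j<r$, let $\mathcal A_j$ be the compact set of $r\times j$ matrices whose singular values lie in $[1/2,1]$. With $\mathcal L_\psi$ defined through (S5), put

$$
\mathcal D(\psi,A)=\max_{|\beta|<2k}\big|\Pi_{(\operatorname{range}A)^\perp}\,\partial_m^\beta\nabla_m\mathcal L_\psi(A,0)\big|.
$$

**Lemma 4.** *Assume (B) and (N1). For each $\epsilon>0$ and each sufficiently large width $p$, there is $c>0$ such that the random network $\psi$ satisfies $\mathbb P\{\mathcal D(\psi,A)>c\}>1-\epsilon$ for every $A\in\mathcal A_j$.*

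*Proof.* We first find one bounded function with $\mathcal D>0$, and then pass to random networks.

**A function with a nonzero derivative.** Fix $A$. Apply (N1) to $E=\operatorname{range}A$ to obtain a unit vector $e\perp E$ and a degree $1\le l\le k$. Take $m=ae$ for a small scalar $a$. In (S5), write $z=(u,z')$, where $z'$ is the last coordinate. Since $A^\top e=0$, the variables $u$ and $z'$ are independent given $Z$. The law of $(Z,u)$ does not depend on $a$, and $z'\mid Z\sim N(ae^\top Z,1-a^2)$.

There is a function $|b|\le1$ for which

$$
\zeta(t)=\mathbb E\big[b(u)\,H_l(e^\top Z)\exp\{-te^{g(Z)}\}\big]
$$

is not identically zero on $I$. Otherwise, take $b(u)=\cos(\omega^\top u)$ and $b(u)=\sin(\omega^\top u)$, and use analyticity in $t$. We would get

$$
\mathbb E\big[e^{i\omega^\top A^\top Z/4}\,H_l(e^\top Z)\exp\{-te^{g(Z)}\}\big]=0\qquad\text{for all }\omega\text{ and }t.
$$

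By uniqueness of Fourier and Laplace transforms, this contradicts (N1).

Choose $|\phi|\le1$ orthogonal to $H_0,\dots,H_{l-1}$ but not to $H_l$, and put $h=b(u)\phi(z')$. Mehler's formula gives $\mathbb E[H_i(z')\mid Z]=a^iH_i(e^\top Z)$. Hence $\mu_h=c'a^l\zeta+O(|a|^{l+1})$, uniformly in $t$, with $c'\ne0$. It follows that

$$
Q(h)=c''a^{2l}+O(|a|^{2l+1}),\qquad c''>0.
$$

The vector $z$ is standard normal for every $a$, so $\mathbb Eh=0$. By Lemma 1, $Q(h)$ is a fixed finite combination of smooth functions $\mathcal L_{\psi}(A,ae)$, with bounded functions $\psi$ that do not depend on $a$. One of them has a nonzero derivative of order $2l\le2k$ at $a=0$. For that function, $\mathcal D(\psi,A)>0$.

**Passing to networks.** By (S5), each derivative in the definition of $\mathcal D$ is the expectation of $\ell$ times a polynomial in the variables $(Z_i,z_i)$. This polynomial does not depend on $\psi$, and its $L^2$ norm is bounded uniformly on $\mathcal A_j$. By (S1),

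$$
|\mathcal D(\psi,A)-\mathcal D(\psi',A)|\le C\|\psi-\psi'\|_{L^2(N(0,I_{j+2}))}.
$$

Also, $\mathcal D(\psi,\cdot)$ is continuous on $\mathcal A_j$. Finite tanh networks are dense in $L^2$ of any finite measure (Hornik, 1991). Compactness therefore gives finitely many networks $\psi_i$ with $\min_A\max_i\mathcal D(\psi_i,A)>0$.

The random hidden weights have full support. For large $p$, with probability at least $1-\epsilon/2$, the hidden units therefore span functions $\psi_i'$ so close to the $\psi_i$ that $\max_i\mathcal D(\psi_i',A)>0$ for all $A$.

Condition on such hidden units. Each coordinate in the definition of $\mathcal D$ is real analytic in the output weights. This is because the units are bounded and $\ell$ extends holomorphically to $\max_i|\operatorname{Im}f_i|<1$. For each $A$, some coordinate is not identically zero, so it is nonzero for almost all output weights. Thus $\mathbb P\{\mathcal D(\psi,A)>0\}\ge1-\epsilon/2$ for every $A$.

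Finally, the sets $\{A:\mathbb P(\mathcal D(\psi,A)>c)>1-\epsilon\}$ are open, by Fatou's lemma. They increase to $\mathcal A_j$ as $c\downarrow0$. By compactness, one of them is all of $\mathcal A_j$. ∎
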